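# DECISION FORESTS NEED NEW VALUES TO GENERALIZE TO NEW VARIATIONS

Claude

*Autonomous unpublished manuscript*

A decision tree that fits a checkerboard needs one leaf for each of its $N$ cells. A forest can be exponentially smaller, and one explanation is that a sum of trees can take many different values. We ask how much a forest can gain when the checkerboard takes only $q$ values. We find the optimal exponent over all such checkerboards and all real-weighted sums of axis-aligned trees, and it depends on the accuracy required. At high precision the smallest forest has $N^{1/(q-1)+o(1)}$ leaves. For bounded targets and any sufficiently small fixed squared error it has $N^{\sin^2(\pi/(2q-2))+o(1)}$ leaves, and such a forest can be trained from that many examples. The two exponents agree for two and three values and differ from four values on.

*Key words:* decision forests, checkerboard task, curse of dimensionality, Fourier degree.

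## 1. INTRODUCTION

When a target function varies more often than there are training examples, a learner has to predict variations that it has never observed. Bengio, Delalleau, and Simard (2010) showed that a single decision tree cannot do this. Their test case is the checkerboard, which is any function on a grid whose values on neighboring cells differ by at least some $\delta>0$. By their Proposition 1, an accurate tree needs as many leaves, and hence as many examples, as the grid has cells. They contrast this with forests, whose number of output values can be exponential in the number of trees (their Proposition 2). They nevertheless conjecture that checkerboards remain too hard for forests.

Some checkerboards are easy. If we add up $d$ functions, each alternating between 0 and 1 along one axis, we get a checkerboard computed by $d$ small trees. This example uses $d+1$ values, which suggests a question joining the two propositions. *How small can a forest be if it varies across every cell boundary but has only $q$ values at its disposal?*

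Earlier work concerns two values. Basu et al. (2008) proved that a threshold of conjunctions needs size $(3/2)^d$ to compute parity. Lyu et al. (2024) proved that a majority vote of $\pm1$-valued trees needs size $m^d$ for the two-colored board of side $m$. Arnould, Boyer, and Scornet (2021) used two-valued boards to study layered trees. With two values there is essentially one checkerboard. With three or more, a lower bound must cover every proper coloring of the grid and every assignment of real numbers to the colors.

Our question is also related to inequalities between sensitivity and degree (Nisan and Szegedy 1994). Asensio, García-Marco, and Knauer (2024) give one for larger alphabets that is quadratic in the degree, and Potapov (2024) bounds the average sensitivity of two- and three-valued functions. We know of no earlier sharp bound for general $q$, either exact or approximate.

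In this article we answer the question for boards with $N=m^d$ cells. Write
$$\alpha_q=\sin^2\frac{\pi}{2(q-1)}.$$
As $m$ and $d$ grow, the smallest forest for the easiest $q$-valued board has $N^{\gamma+o(1)}$ leaves, with $\gamma$ as follows.

| Number of values | 2 | 3 | 4 | 5 | 10 | $q$ |
|---|---|---|---|---|---|---|
| High precision (Theorem 1) | 1 | 1/2 | 1/3 | 1/4 | 1/9 | $1/(q-1)$ |
| Small fixed error, bounded target (Theorem 3) | 1 | 1/2 | 1/4 | 0.146… | 0.030… | $\alpha_q$ |

The first row is attained by a sum of parities and the second by a cosine. Both lower bounds come from studying the powers of the target. Exact degrees add under multiplication, which gives the first row. For mean-square approximation we show that the quantity that adds is an angle, which gives the second. We also prove a bound for arbitrary grids, including binary inputs (Theorem 2).

## 2. DEFINITIONS

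We use the trees and tasks of Bengio et al. (2010), and also keep track of the number of values. Throughout, $q\ge2$ and $[d]=\{1,\dots,d\}$.

*Definition 1 (Forest).* A tree has splits of the form $x_i<t$ and a real constant at each leaf, so each leaf is a product of intervals. A forest is a finite linear combination of trees with arbitrary real weights. Its *size* is its total number of leaves. It is *trained on* a sample if every leaf contains an example. A forest of $M$ trees trained on $n$ examples therefore has size at most $Mn$.

*Definition 2 (Checkerboard).* Cut axis $i$ of $[0,1)^d$ into $n_i\ge2$ intervals, giving $N=\prod_i n_i$ cells. A checkerboard with minimum variation $\delta>0$ is a function $f$ that is constant on cells and differs by at least $\delta$ between any two cells that share a facet. It is *$q$-valued* if it takes at most $q$ values, and *normalized* if its values lie in $[0,1]$.

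*Definition 3 (Regular Checkerboard and Error).* A checkerboard is *regular with side $m$* if every axis is cut into $m$ equal intervals. Inputs are then uniform, and the error of a predictor $h$ is $E(h)=\int(h-f)^2\,dx$. We write $b_i(x)=\lfloor mx_i\rfloor \bmod 2$.

*Definition 4 (Proper Function).* A function $f:\{0,1\}^d\to\mathbb R$ is *$\delta$-proper* if $|f(x)-f(x\oplus e_i)|\ge\delta$ for all $x$ and $i$.

Norms and inner products on $\{0,1\}^d$ refer to the uniform probability measure. We use the Fourier expansion $f=\sum_S\hat f(S)\chi_S$, where $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ (O'Donnell 2014). The degree of $f$ is the largest $|S|$ with $\hat f(S)\neq0$. The squared distance from $f$ to the functions of degree at most $k$ is
$$W_{>k}(f)=\sum_{|S|>k}\hat f(S)^2 .$$
The operator $Af(x)=\frac1d\sum_if(x\oplus e_i)$ satisfies $A\chi_S=\lambda_S\chi_S$, with $\lambda_S=1-2|S|/d$.

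## 3. THE COST OF VARIATIONS IN A FOREST

Lyu et al. (2024) observe that within one leaf the two colors of the parity board balance to within one cell, so each leaf contributes little to a vote. That argument relies on bounded votes and on a particular target. We use random restrictions instead, a standard tool of circuit complexity (e.g., Håstad 1986). A small random cube inherits the variations of the board, while each leaf crosses it in only a few directions.

**Lemma 1.** *Let $f$ be a regular checkerboard with side $m$ and minimum variation $\delta$, and let $h$ be a forest of size $s$. There are a random set $J\subseteq[d]$ and a random map $\varphi:\{0,1\}^J\to[0,1)^d$ such that:*

1. *each $i$ belongs to $J$ independently with probability $1-1/m$;*
2. *$f\circ\varphi$ is $\delta$-proper;*
3. *$\mathbb E\|h\circ\varphi-f\circ\varphi\|_2^2=E(h)$;*
4. *for each integer $k\ge1$, except with probability at most $s3^dm^{-k}$, every leaf indicator composed with $\varphi$ depends on fewer than $k$ variables, and so $\deg(h\circ\varphi)<k$.*

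*Proof.* Draw $u\in[0,1)^d$ and $z\in\{0,1\}^d$ uniformly and independently. Let $J=\{i:u_i<1-1/m\}$. Set $\varphi(y)_i=u_i+y_i/m$ for $i\in J$, and $\varphi(y)_i=(u_i+z_i/m)\bmod1$ otherwise. Items 1 and 2 are immediate. For uniform $y$, the point $\varphi(y)$ has the law of $(u+z/m)\bmod 1$, which is uniform. This gives item 3.

The indicator of a leaf $\prod_iI_i$ can depend on $y_i$ only if $[u_i,u_i+1/m]$ contains an endpoint of $I_i$. These events are independent, and each has probability at most $2/m$. At least $k$ of them occur with probability at most $\binom dk2^km^{-k}\le3^dm^{-k}$. A union bound over the leaves gives item 4. ■

The number of values enters through a classical fact. We use it in the way a vanishing trace is used in spectral bounds on the chromatic number (Hoffman 1970).

**Lemma 2.** *Let $\mu$ be a probability measure on $\mathbb R$ whose support has $r$ points. Let $p_0,\dots,p_{r-1}$ be its orthonormal polynomials, with $\deg p_j=j$. For distinct $u,v$ in the support, $\sum_{j<r}p_j(u)p_j(v)=0$.*

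*Proof.* The square matrix $\big(\sqrt{\mu(u)}\,p_j(u)\big)_{j,u}$ has orthonormal rows, so it has orthonormal columns. ■

### 3.1. The Checkerboard Task at High Precision

**Lemma 3.** *Let $f$ be $\delta$-proper on $\{0,1\}^d$, with $d\ge1$. Let $w_1,\dots,w_d>0$ sum to 1, and put $\beta=\max\{\sum_{i\in S}w_i:\hat f(S)\ne0\}$.*

*(a) If $f$ takes at most $q$ values, then $\beta\ge1/(q-1)$. In particular $\deg f\ge d/(q-1)$.*

*(b) If $f$ takes values in $[0,1]$, then $\beta\ge\delta/4$. In particular $\deg f\ge\delta d/4$.*

*Proof.* Let $\mu$ be the law of $f$, with $r\ge2$ support points and orthonormal polynomials $p_j$. Draw $x$ uniformly, draw $i$ independently with probability $w_i$, and put $U=f(x)$ and $V=f(x\oplus e_i)$. Both have law $\mu$, and $|U-V|\ge\delta$. For any function $g$,
$$\mathbb E\,g(x)g(x\oplus e_i)=\sum_S\Big(1-2\sum_{l\in S}w_l\Big)\hat g(S)^2 .$$
The function $p_j(f)$ has norm 1. Since $\chi_S\chi_T=\chi_{S\triangle T}$, its Fourier sets have weight at most $j\beta$. Hence $\mathbb E\,p_j(U)p_j(V)\ge1-2j\beta$, and for $1\le L\le r$,
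$$L\big(1-(L-1)\beta\big)\le\mathbb E\sum_{j<L}p_j(U)p_j(V).\tag{1}$$
For $L=r$ the right side vanishes by Lemma 2. Thus $\beta\ge1/(r-1)$, which proves (a).

For (b), take $L=\lfloor1/(2\beta)\rfloor+1$. Then $L\le\lfloor(r-1)/2\rfloor+1\le r-1$, and the left side of (1) is at least $1/(4\beta)$. The Christoffel–Darboux formula (Szegő 1939) states that
$$(u-v)\sum_{j<L}p_j(u)p_j(v)=a\,\big(p_L(u)p_{L-1}(v)-p_{L-1}(u)p_L(v)\big),$$
where $a=\mathbb E\,Up_L(U)p_{L-1}(U)$. By orthogonality we may replace the factor $U$ in this expectation by $U-\frac12$, so $|a|\le\frac12$. By Cauchy–Schwarz the right side of (1) is then at most $1/\delta$. ■

For comparison, the sensitivity bound of Filmus et al. (2016) for bounded polynomials gives $\deg f\ge\sqrt{\delta d}$ in case (b). We next make case (a) stable, with no assumption on the size of the values.

**Lemma 4.** *If $f$ is $\delta$-proper on $\{0,1\}^d$ with at most $q$ values, and $0\le k<d/(q-1)$, then $W_{>k}(f)\ge\frac12\delta^2\,4^{-d(q-1)}$.*

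*Proof.* Write $f=\sum_av_a\mathbb 1_a$ as a sum over its level sets. Then $W_{>k}(f)=v^\top Gv$, where
$$G_{ab}=\sum_{|S|>k}\hat{\mathbb 1}_a(S)\hat{\mathbb 1}_b(S).$$
Let $v'$ be the orthogonal projection of $v$ on $\ker G$. The function $\sum_av'_a\mathbb 1_a$ has degree at most $k$, so by Lemma 3(a) it takes equal values at the two ends of some edge. The values of $f$ there differ by at least $\delta$. Hence $|v-v'|^2\ge\delta^2/2$.

The matrix $G$ is positive semidefinite with trace at most 1. It annihilates the all-ones vector, so its rank $\ell$ is at most $q-1$. Its entries are integer multiples of $4^{-d}$. The product of its nonzero eigenvalues equals the sum of its principal $\ell\times\ell$ minors, and is therefore at least $4^{-d\ell}$. Every eigenvalue is at most 1, so every nonzero eigenvalue is at least $4^{-d(q-1)}$. Thus $v^\top Gv\ge4^{-d(q-1)}|v-v'|^2$. ■

**Theorem 1.** *Let $m\ge2$, $d\ge1$, and $K=\lceil d/(q-1)\rceil$.*

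*(a) On any $q$-valued regular checkerboard with side $m$ and minimum variation $\delta$, a forest with error less than $4^{-qd-1}\delta^2$ has size greater than $m^K/(2\cdot6^d)$.*

*(b) Some normalized $q$-valued regular checkerboard with side $m$ and minimum variation $1/(q-1)$ is computed exactly by a forest of size at most $(q-1)m^K$.*

*Proof.* (a) Suppose the size is at most $m^K/(2\cdot6^d)$, and apply Lemma 1. We have $J=[d]$ with probability at least $2^{-d}$, and $\deg(h\circ\varphi)\ge K$ with probability at most $2^{-d-1}$. So with probability at least $2^{-d-1}$, the cube has dimension $d$ and $\deg(h\circ\varphi)\le K-1<d/(q-1)$. By Lemma 4,
$$E(h)\ge2^{-d-2}\delta^24^{-d(q-1)}\ge4^{-qd-1}\delta^2 .$$

(b) Partition $[d]$ into at most $q-1$ groups $P$, each of at most $K$ coordinates, and let
$$f(x)=\frac1{q-1}\sum_P\Big(\sum_{i\in P}b_i(x)\bmod2\Big).$$
Each term is a tree with at most $m^K$ leaves. Crossing a cell boundary changes exactly one term. ■

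For fixed $d$ and $q$, the optimal size is thus $\Theta(m^{\lceil d/(q-1)\rceil})$. When $m\ge4^{q+1}$, part (a) covers the tolerance $\delta^2/(2N)$ under which Bengio et al. (2010) prove their bound for trees. For small $m$ the factor $6^d$ makes it vacuous. The next result has no such factor, at the price of a constant in the exponent.

**Theorem 2.** *A forest that computes a checkerboard with $N$ cells exactly has size at least $N^{1/(3(q-1))}$ if the board is $q$-valued. It has size at least $N^{\delta/12}$ if the board is normalized with minimum variation $\delta$, whatever the number of values.*

*Proof.* Let $\beta=1/(q-1)$ in the first case and $\beta=\delta/4$ in the second. Evaluate everything at cell centers, so that a leaf $B$ becomes a product of integer intervals $I_i\subseteq[n_i]$. Independently for each $i$, select $\{1\}$, or $\{n_i\}$, or a uniformly random pair $\{j,j+1\}\subseteq[n_i]$, each option having probability $1/3$. Let $J$ be the set of axes that receive a pair. The selections define a cube $\{0,1\}^J$ on which $f$ is $\delta$-proper.

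Put $Z(B)=\prod_iZ_i$, where $Z_i=0$ if $I_i$ misses the selection, $Z_i=n_i$ if $I_i$ contains exactly one element of a selected pair, and $Z_i=1$ otherwise. If $I_i$ is empty, then $Z_i=0$. Otherwise suppose it omits $c$ of the two indices $1$ and $n_i$. It then separates exactly $c$ consecutive pairs, so
$$\mathbb EZ_i\le1-\frac c3+\frac13\cdot\frac c{n_i-1}\,(n_i-1)=1 .$$
Hence $\mathbb E\sum_BZ(B)$ is at most the size of the forest.

We claim that $\sum_BZ(B)\ge\prod_{i\in J}n_i^\beta$ always holds. If $J$ is empty, some leaf contains the selected point, and the claim follows. Otherwise apply Lemma 3 with weights proportional to $\log n_i$. It gives a set $S$ at which the restricted forest has a nonzero Fourier coefficient, with $\prod_{i\in S}n_i\ge\prod_{i\in J}n_i^\beta$. Some restricted leaf $B$ also has a nonzero coefficient at $S$. That leaf meets the cube and depends on every variable in $S$, so $Z(B)\ge\prod_{i\in S}n_i$. This proves the claim.

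By Jensen's inequality, the size is at least $\exp\big(\beta\,\mathbb E\sum_{i\in J}\log n_i\big)=N^{\beta/3}$. ■

### 3.2. The Checkerboard Task at Fixed Error

We now let the tolerance be a constant that does not depend on the size of the board. For $q\ge4$, sums of parities are then no longer the easiest targets.

*Definition 5 (Cosine Checkerboard).* With $\theta=\pi/(q-1)$, let
$$f_q(x)=\tfrac12+\tfrac12\cos\Big(\theta\sum_ib_i(x)\Big).$$

This board is normalized and $q$-valued. For every integer $j$,
$$\tfrac12|\cos j\theta-\cos(j+1)\theta|=|\sin(j+\tfrac12)\theta|\,\sin\tfrac\theta2\ge\alpha_q,$$
so it has minimum variation $\alpha_q$.

**Theorem 3.** *Fix $q\ge2$, $0<\eta<\alpha_q$, and $\delta>0$. There is an $\epsilon>0$ such that the following hold for all $d\ge1$ and $m\ge12^{3/\eta}$, with $N=m^d$.*

*(a) On any normalized $q$-valued regular checkerboard with side $m$ and minimum variation $\delta$, a forest with error less than $\epsilon$ has size greater than $N^{\alpha_q-\eta}$.*

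*(b) Given $n\ge N^{\alpha_q+\eta}$ independent uniform examples of $f_q$, an estimator that is linear in the labels returns a forest with at most $2^d$ trees, size at most $N^{\alpha_q+\eta}$, and expected error at most*
$$e^{-2\eta^2d/9}+N^{-\eta/3}.$$
*Every leaf contains an example, except with probability at most $N^2\exp(-N^{2\eta/3})$.*

Here is the idea of the proof. On the cube, $\cos(\theta\sum_ix_i)$ has almost all of its Fourier weight near level $d\sin^2(\theta/2)$, where $\lambda_S\approx\cos\theta$. Squaring this function doubles $\theta$. For small $\theta$ that multiplies the level by about four, so the degree count in Lemma 3 fails for approximations. We show that cosines are the worst case: angles add for all bounded functions. The terms $1-2j\beta$ in the proof of Lemma 3 then become $\cos j\theta$.

The main step is an inequality for the operators
$$H_t^\theta=\exp\Big(t\,\frac{\cos\theta-A}{\sin\theta}\Big),\qquad0<\theta<\pi,\quad t>0,$$
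which amplify exactly the characters with $\lambda_S<\cos\theta$. Da Pelo, Lanconelli, and Stan (2015) prove inequalities of a similar form in Gaussian space. Our proof takes tensor powers of a discrete Wirtinger inequality (cf. Izmestiev 2015), in the way bounds for XOR games are multiplied by Cleve et al. (2008). We give all the steps.

**Lemma 5.** *Let $\theta_1,\theta_2>0$ and $\theta=\theta_1+\theta_2<\pi$. For all $f,g:\{0,1\}^d\to\mathbb R$ and $t>0$,*
$$\|H_t^\theta(fg)\|_1\le\|H_t^{\theta_1}f\|_2\,\|H_t^{\theta_2}g\|_2.\tag{2}$$

*Proof.* **One bit.** Define
$$Q_\omega(u,v)=\frac{(u^2+v^2)\cos\omega-2uv}{\sin\omega}.$$
For $\omega,\omega'>0$ with $\omega+\omega'<\pi$, completing the square in $v$ gives
$$Q_\omega(u,v)+Q_{\omega'}(v,w)-Q_{\omega+\omega'}(u,w)=\frac{\big(v\sin(\omega+\omega')-u\sin\omega'-w\sin\omega\big)^2}{\sin\omega\,\sin\omega'\,\sin(\omega+\omega')}\ge0 .$$
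Take $\tau>0$ small enough that $\theta_3=\theta+\tau<\pi$. Two applications of this inequality yield
$$Q_{\theta_1}(u_1,v_0)+Q_\tau(v_0,u_0)+Q_{\theta_2}(u_0,v_1)\ge Q_{\theta_3}(u_1,v_1).$$
Put $a_j=\sin\tau/\sin\theta_j$ for $j=1,2,3$. After multiplication by $\sin\tau$, the last inequality reads
$$2\sum_{y,z\in\{0,1\}}\Gamma_{yz}u_yv_z\le\sum_y\rho_yu_y^2+\sum_z\rho'_zv_z^2,\tag{3}$$
where $\Gamma_{00}=1$, $\Gamma_{10}=a_1$, $\Gamma_{01}=a_2$, $\Gamma_{11}=-a_3$, and
$$\begin{aligned}\rho_0&=\cos\tau+\sin\tau\cot\theta_2,&\rho_1&=\sin\tau\,(\cot\theta_1-\cot\theta_3),\\ \rho'_0&=\cos\tau+\sin\tau\cot\theta_1,&\rho'_1&=\sin\tau\,(\cot\theta_2-\cot\theta_3).\end{aligned}$$
These four numbers are positive for small $\tau$, and
$$\rho_0+\rho_1=\rho'_0+\rho'_1=\kappa,\qquad\kappa=\cos\tau+\sin\tau\,(\cot\theta_1+\cot\theta_2-\cot\theta_3).$$

**Many bits.** By (3), the matrix $\big(\Gamma_{yz}/\sqrt{\rho_y\rho'_z}\big)$ has operator norm at most 1, and so do its tensor powers. For functions $F,G$ on $\{0,1\}^D$, define
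$$\mathcal B(F,G)(x)=\sum_{y,z\in\{0,1\}^D}\Big(\prod_i\Gamma_{y_iz_i}\Big)F(x\oplus y)G(x\oplus z).$$
The norm bound gives, for every $x$,
$$|\mathcal B(F,G)(x)|\le\Big(\sum_yF(x\oplus y)^2\prod_i\rho_{y_i}\Big)^{1/2}\Big(\sum_zG(x\oplus z)^2\prod_i\rho'_{z_i}\Big)^{1/2}.$$
Averaging over $x$ and applying Cauchy–Schwarz, we obtain
$$\|\mathcal B(F,G)\|_1\le\kappa^D\|F\|_2\|G\|_2.\tag{4}$$
Let $\sigma_i^S=-1$ if $i\in S$, and $\sigma^S_i=1$ otherwise. On characters,
$$\mathcal B(\chi_S,\chi_T)=\prod_i\big(1+a_1\sigma_i^S+a_2\sigma_i^T-a_3\sigma_i^{S\triangle T}\big)\,\chi_{S\triangle T}.$$

**The limit.** Now let $F,G$ be functions on $\{0,1\}^d$. Replace each variable by the parity of its own block of $R$ new variables. This preserves all norms, so (4) with $D=dR$ gives
$$\Big\|\sum_{S,T}M_R(S,T)\hat F(S)\hat G(T)\chi_{S\triangle T}\Big\|_1\le\|F\|_2\|G\|_2,$$
where
$$M_R(S,T)=\kappa^{-dR}\prod_{i=1}^d\big(1+a_1\sigma_i^S+a_2\sigma_i^T-a_3\sigma_i^{S\triangle T}\big)^R.$$
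Set $\tau=\arcsin(t/(dR))$ and let $R\to\infty$. Since $\sum_i\sigma_i^S=d\lambda_S$,
$$M_R(S,T)\to\exp\Big(t\Big[\frac{\lambda_S-\cos\theta_1}{\sin\theta_1}+\frac{\lambda_T-\cos\theta_2}{\sin\theta_2}+\frac{\cos\theta-\lambda_{S\triangle T}}{\sin\theta}\Big]\Big).$$
For $F=H_t^{\theta_1}f$ and $G=H_t^{\theta_2}g$, the first two terms in the exponent cancel against the multipliers in $F$ and $G$. The sum therefore converges to $H_t^\theta(fg)$, which proves (2). ■

*Definition 6 (Angle).* Let $(f_n)$ be a uniformly bounded sequence of real functions on cubes of arbitrary dimensions. It *has angle at most* $\theta\in[0,\pi)$ if, for every $\theta'\in(\theta,\pi)$,
$$\sum_{S:\lambda_S<\cos\theta'}\hat f_n(S)^2\to0 .$$

The sequences of angle at most $\theta$ form a vector space. This space contains the constants and grows with $\theta$.

**Lemma 6.** *If $(f_n)$ and $(g_n)$ have angles at most $\theta_1$ and $\theta_2$, and $\theta_1+\theta_2<\pi$, then $(f_ng_n)$ has angle at most $\theta_1+\theta_2$.*

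*Proof.* We may assume $|f_n|,|g_n|\le1$. Fix $\theta'\in(\theta_1+\theta_2,\pi)$, and choose $\omega_1>\theta_1$ and $\omega_2>\theta_2$ with $\omega=\omega_1+\omega_2<\theta'$. Fix $t>0$.

The multipliers of $H_t^{\omega_1}$ are at most 1 where $\lambda_S\ge\cos\omega_1$. On the remaining sets they are at most $e^{2t/\sin\omega_1}$, and the weight of $f_n$ there tends to zero. Hence $\limsup\|H_t^{\omega_1}f_n\|_2\le1$. In the same way, $\limsup\|H_t^{\omega_2}g_n\|_2\le1$.

Put $h_n=f_ng_n$. Since $|h_n|\le1$,
$$e^{t(\cos\omega-\cos\theta')/\sin\omega}\sum_{\lambda_S<\cos\theta'}\hat h_n(S)^2\le\langle h_n,H_t^\omega h_n\rangle\le\|H_t^\omega h_n\|_1 .$$
By Lemma 5, the upper limit of the sum is at most $e^{-t(\cos\omega-\cos\theta')/\sin\omega}$. Letting $t\to\infty$ finishes the proof. ■

**Proposition 1.** *For $q\ge2$, $\delta>0$, and $0\le\alpha<\alpha_q$, there is an $\epsilon_0>0$ with the following property. In every dimension $d\ge1$, every $\delta$-proper $f:\{0,1\}^d\to[0,1]$ with at most $q$ values satisfies $W_{>\alpha d}(f)\ge\epsilon_0$.*

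*Proof.* Write $\alpha=\sin^2(\theta/2)$ with $0\le(q-1)\theta<\pi$. Then $|S|>\alpha d$ is equivalent to $\lambda_S<\cos\theta$. If the statement fails, there is a sequence $(f_n)$ of such functions that has angle at most $\theta$.

Write $f_n=\sum_{a=1}^qv_{n,a}\mathbb 1_{C_{n,a}}$, where $v_{n,a}\in[0,1]$ and the sets $C_{n,a}$, possibly empty, partition the cube. Pass to a subsequence along which each $v_{n,a}$ tends to a limit $v_a$ and the measure of each $C_{n,a}$ converges. Let $g_n=\sum_av_a\mathbb 1_{C_{n,a}}$. Since $\|f_n-g_n\|_\infty\to0$, the sequence $(g_n)$ has angle at most $\theta$, and $g_n$ is $(\delta/2)$-proper for large $n$. The laws of the $g_n$ live on one finite set and converge to a measure $\mu$ with $r\le q$ support points. Let $p_0,\dots,p_{r-1}$ be the orthonormal polynomials of $\mu$.

On a uniformly random edge, with probability tending to 1, the two values of $g_n$ are distinct points of the support of $\mu$. The $p_j$ are bounded on $[0,1]$, so Lemma 2 gives
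$$\sum_{j<r}\langle p_j(g_n),Ap_j(g_n)\rangle\to0.\tag{5}$$

By Lemma 6 and induction, $(g_n^j)$ has angle at most $j\theta<\pi$ for each $j<r$. The same is then true of $(p_j(g_n))$. Also $\|p_j(g_n)\|_2\to1$. Hence the $j$th term in (5) has lower limit at least $\cos j\theta$. Pairing $j$ with $r-1-j$, we find
$$\sum_{j<r}\cos j\theta=\cos\frac{(r-1)\theta}2\;\sum_{j<r}\cos\Big(\big(j-\tfrac{r-1}2\big)\theta\Big)>0,$$
because every angle on the right lies in $(-\pi/2,\pi/2)$. This contradicts (5). ■

*Proof of Theorem 3.* (a) Take $\epsilon_0$ from Proposition 1 with $\alpha=\alpha_q-\eta/3$, and let $\epsilon=\epsilon_0/2$. Suppose $h$ has size at most $N^{\alpha_q-\eta}$. Apply Lemma 1 with $k=\lceil(\alpha-\eta/3)d\rceil$.

The exceptional event in item 4 has probability at most $(3m^{-\eta/3})^d\le1/4$. By Markov's inequality, $|J|<(1-\eta/3)d$ has probability at most $3/(\eta m)\le1/4$. So with probability at least $1/2$, the set $J$ is nonempty and
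$$\deg(h\circ\varphi)<(\alpha-\eta/3)d\le\alpha(1-\eta/3)d\le\alpha|J|.$$
On this event Proposition 1 gives $\|h\circ\varphi-f\circ\varphi\|_2^2\ge\epsilon_0$. Thus $E(h)\ge\epsilon$.

(b) Let $k=\min\{d,\lfloor(\alpha_q+\eta/3)d\rfloor\}$. For each $S\subseteq[d]$ with $|S|\le k$, consider the tree that cuts each axis in $S$ into its $m$ intervals. Let $\mathcal V$ be the span of the leaf indicators of these trees. Since $2^d\le N^{\eta/3}$, the total number of leaves, and hence $\dim\mathcal V$, is at most $2^dm^k\le N^{\alpha_q+2\eta/3}$.

We first bound the approximation error. With $\theta=\pi/(q-1)$, write $e^{\mathrm i\theta b_j(x)}=c+\xi_j(x)$, where $c$ is the mean. The $\xi_j$ are independent and centered. Their common variance $a$ satisfies $a\le\frac14|e^{\mathrm i\theta}-1|^2=\alpha_q$, and $|c|^2=1-a$. In the expansion
$$e^{\mathrm i\theta\sum_jb_j}=\sum_Sc^{\,d-|S|}\prod_{j\in S}\xi_j,$$
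the terms are orthogonal, with squared norms $a^{|S|}(1-a)^{d-|S|}$. The real parts of the terms with $|S|\le k$ lie in $\mathcal V$. By the inequality of Hoeffding (1963), the squared distance from $f_q$ to $\mathcal V$ is at most
$$\Pr\big[\mathrm{Bin}(d,a)>(\alpha_q+\eta/3)d\big]\le e^{-2\eta^2d/9}.$$

We now define the estimator. Let $E_S$ be the operator that averages over each leaf of the tree indexed by $S$. By the analysis-of-variance decomposition (Efron and Stein 1981), the orthogonal projection on $\mathcal V$ is
$$\Pi=\sum_{|T|\le k}\sum_{S\subseteq T}(-1)^{|T\setminus S|}E_S=\sum_{|S|\le k}c_SE_S,$$
where the integers $c_S$ do not depend on the data. Given examples $X_1,\dots,X_n$, let $T_S(x)$ be $m^{|S|}/n$ times the sum of the labels that fall in the leaf of $x$, and put $h=\sum_Sc_ST_S$.

In terms of the kernel of $\Pi$, we have $h(x)=\frac1n\sum_l f_q(X_l)\Pi(x,X_l)$. So $h$ has mean $\Pi f_q$, and its integrated variance is at most
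$$\frac1n\iint\Pi(x,x')^2\,dx\,dx'=\frac{\dim\mathcal V}n\le N^{-\eta/3}.$$
Adding the approximation error gives the stated bound. Finally, there are at most $N^2$ leaves, and each is empty with probability at most $\exp(-nm^{-k})\le\exp(-N^{2\eta/3})$. ■

**Corollary 1.** *Under the hypotheses of Theorem 3(a), a forest of at most $2^d$ trees with error less than $\epsilon$ must be trained on more than $N^{\alpha_q-4\eta/3}$ examples. For the cosine checkerboard, $\lceil N^{\alpha_q+\eta}\rceil$ random examples suffice to train such a forest to any fixed positive error, with probability tending to 1 as $d\to\infty$.*

*Proof.* A forest of at most $2^d$ trees trained on $n$ examples has size at most $2^dn\le N^{\eta/3}n$, so the first claim follows from part (a). The second follows from part (b) and Markov's inequality. ■

## 4. DISCUSSIONS

### 4.1. Trees versus Forests

For $q\ge3$, the forest of Theorem 3(b) is accurate even though almost all cells contain no example. A single tree gains nothing comparable, either from additional values or from a fixed tolerance.

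**Proposition 2.** *Let $0<\eta<1$ and $m\ge12^{3/\eta}$. On any regular checkerboard with side $m$ and minimum variation $\delta$, a tree with at most $N^{1-\eta}$ leaves has error at least $\eta\delta^2/24$.*

*Proof.* Apply Lemma 1 with $k=\lceil(1-2\eta/3)d\rceil$. As in the proof of Theorem 3(a), with probability at least $1/2$ we have $|J|\ge(1-\eta/3)d$ and every restricted leaf depends on fewer than $(1-2\eta/3)d$ variables. Each vertex of the cube then shares its leaf with at least a fraction $\eta/3$ of its neighbors. On an edge inside a leaf, the two squared errors have mean at least $\delta^2/4$. The error is therefore at least $\frac12\cdot\frac\eta3\cdot\frac{\delta^2}4$. ■

These results give the conjecture of Bengio et al. (2010) a quantitative form in terms of forest size. With two values and a large side, a forest saves at most a factor $N^{o(1)}$ over a tree, whatever its weights. With any fixed number of values, its size remains exponential in $d$. By Theorem 2, exact representation in size polynomial in $d$ requires $\Omega(d/\log d)$ values. On binary inputs, the construction of Theorem 1(b) attains this order.

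### 4.2. Tree Depth on Binary Inputs

Boosting is usually run with a limit on the depth of its trees. On $\{0,1\}^d$, the sums of trees of depth at most $k$ are exactly the functions of degree at most $k$. By Lemma 3 and the sums of parities, the least depth at which a forest can compute some proper $q$-valued function is exactly $\lceil d/(q-1)\rceil$. By Proposition 1 and the cosine, the threshold for approximating a normalized one, with fixed minimum variation and arbitrarily small fixed error, is $(\alpha_q+o(1))d$. Neither statement restricts the number of trees.

### 4.3. Precision and Scope

Theorem 1 applies when the error is below $4^{-qd-1}\delta^2$. Theorem 3 gives the exponent $\alpha_q$ for errors as small as $e^{-o(d)}$. For $q\ge4$ the exponent therefore changes while the error is exponentially small in the dimension. We have not determined its value inside that window.

The constant $\epsilon$ in Theorem 3 comes from a compactness argument and is not explicit. Its proof uses the normalization of the target, which Theorem 1 does not need. The lower bound on examples in Corollary 1 assumes a limit on the number of trees, whereas the bounds on size do not. Finally, all our results concern the sum of axis-aligned trees itself. Oblique splits, or a rounding step after the sum, define different models.

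## 5. CONCLUSION

The number of values of a checkerboard limits how much a forest can gain over a tree, and we have found that limit. With $q$ values, a forest can reduce the cost of $N$ cells to $N^{1/(q-1)+o(1)}$ at high precision and no further. For bounded targets at small fixed error the optimal exponent is $\sin^2(\pi/(2q-2))$, which decreases quadratically in $q$ and is reached by a simple estimator from random examples. The gap between the two exponents comes from the way products behave: exact Fourier degrees add, whereas for mean-square approximation it is the angles that add.

## REFERENCES

ARNOULD, L., C. BOYER, and E. SCORNET. 2021. Analyzing the tree-layer structure of deep forests. *In* International Conference on Machine Learning. arXiv:2010.15690.

ASENSIO, S., I. GARCÍA-MARCO, and K. KNAUER. 2024. Sensitivity of $m$-ary functions and low degree partitions of Hamming graphs. arXiv:2409.16141.

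BASU, S., N. BHATNAGAR, P. GOPALAN, and R. J. LIPTON. 2008. Polynomials that sign represent parity and Descartes' rule of signs. Computational Complexity, **17**:377–406.

BENGIO, Y., O. DELALLEAU, and C. SIMARD. 2010. Decision trees do not generalize to new variations. Computational Intelligence, **26**(4):449–467.

CLEVE, R., W. SLOFSTRA, F. UNGER, and S. UPADHYAY. 2008. Perfect parallel repetition theorem for quantum XOR proof systems. Computational Complexity, **17**:282–299.

DA PELO, P., A. LANCONELLI, and A. I. STAN. 2015. A sharp interpolation between the Hölder and Gaussian Young inequalities. arXiv:1504.06156.

EFRON, B., and C. STEIN. 1981. The jackknife estimate of variance. Annals of Statistics, **9**:586–596.

FILMUS, Y., H. HATAMI, N. KELLER, and N. LIFSHITZ. 2016. On the sum of the $L_1$ influences of bounded functions. Israel Journal of Mathematics, **214**:167–192.

HÅSTAD, J. 1986. Almost optimal lower bounds for small depth circuits. *In* Proceedings of the 18th ACM Symposium on Theory of Computing, pp. 6–20.

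HOEFFDING, W. 1963. Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association, **58**:13–30.

HOFFMAN, A. J. 1970. On eigenvalues and colorings of graphs. *In* Graph Theory and Its Applications. Academic Press, New York, pp. 79–91.

IZMESTIEV, I. 2015. A general discrete Wirtinger inequality and spectra of discrete Laplacians. arXiv preprint.

LYU, S.-H., J.-H. WU, Q.-C. ZHENG, and B. YE. 2024. The role of depth, width, and tree size in expressiveness of deep forest. arXiv:2407.05108.

NISAN, N., and M. SZEGEDY. 1994. On the degree of Boolean functions as real polynomials. Computational Complexity, **4**:301–313.

O'DONNELL, R. 2014. Analysis of Boolean Functions. Cambridge University Press, Cambridge.

POTAPOV, V. N. 2024. On the number of relevant variables for discrete functions. arXiv:2410.21937.

SZEGŐ, G. 1939. Orthogonal Polynomials. American Mathematical Society, New York.
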